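# The cost of leave-one-out cross validation for penalized quantile regression and other convex losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ridge regression, every leave-one-out residual follows from one fit and one small matrix. For quantile regression, the known general methods are either approximate or at least quadratic in the sample size $n$. We determine which convex semialgebraic losses admit a shortcut that is valid on all data sets. Exact leave-one-out residuals can be recovered from a short summary of the data if and only if the loss is a polynomial. Case-deletion effects can be recovered with small relative error if and only if the curvature of the loss is a doubling measure. The same two conditions separate nearly linear from nearly quadratic running time, assuming the strong exponential time hypothesis. For quantile regression with ridge penalty, essentially quadratic time is then needed even to decide whether the cross validation score is zero, or which of two penalty values it prefers. On the other hand, with $p$ covariates, $O(p/\epsilon^2)$ refits give an unbiased estimate of the score whose variance bound is uniform over all quantiles.

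## 1 Introduction

Leave-one-out (LOO) cross validation is a standard way to choose a penalty parameter, and the same $n$ refits underlie case-deletion diagnostics. Given data $(x_j,y_j)\in\mathbb R^p\times\mathbb R$, a convex loss $\rho$ and a nonnegative diagonal matrix $\Lambda$, let $\hat\beta$ minimize

$$F(\beta)=\sum_{j=1}^n\rho(y_j-x_j^\top\beta)+\tfrac12\beta^\top\Lambda\beta. \tag{1}$$

Let $F_i$ be this objective without case $i$, and let $\hat\beta^{[-i]}$ be its minimizer. We write

$$r_i=y_i-x_i^\top\hat\beta,\qquad r_i^{[-i]}=y_i-x_i^\top\hat\beta^{[-i]},\qquad \Delta_i=r_i^{[-i]}-r_i,$$

and call $\Delta_i$ the *deletion effect*. The LOO score is $RCV=n^{-1}\sum_i\rho(r_i^{[-i]})$. For $\rho(r)=r^2/2$, the PRESS identity (see Allen, 1974) makes refitting unnecessary:

$$r_i^{[-i]}=\frac{r_i}{1-x_i^\top(X^\top X+\Lambda)^{-1}x_i}. \tag{2}$$

Much work has sought a counterpart of (2) for other losses. For the check loss $\rho_\tau(r)=\tau r+\max(-r,0)$, Nychka et al. (1995) and Yuan (2006) derived approximations by smoothing. Approximations based on a Newton step are studied by Wang et al. (2018), Rahnama Rad and Maleki (2020), Wilson et al. (2020) and Bellec (2026). Their guarantees require conditions on the design or on the curvature of the objective. Gibbs et al. (2025) obtain the signs of the LOO residuals of quantile regression from a single fit, but not their sizes.

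Tu et al. (2019) observed that the smoothing approximations break down at extreme quantiles. They computed the exact score by lowering the weight of each case from one to zero, as Cauwenberghs and Poggio (2001) had done for support vector machines. When the paths have boundedly many breakpoints, this costs $O(n^2p)$ for each penalty value. They attributed the absence of a formula like (2) to the special form of squared error. This raises two questions. Can the quadratic cost be avoided? Which property of the loss decides whether an exact or approximate formula exists?

In this paper we answer both questions for methods that must work on every data set. An exact shortcut exists only for polynomial losses. An approximate shortcut exists exactly when adjacent intervals of equal length carry comparable amounts of curvature. Smoothness is therefore not the deciding property. The expectile loss has a discontinuous second derivative and admits an approximate shortcut, whereas the analytic loss $\sqrt{1+r^2}$ admits none. The statements about formulas are unconditional, and the lower bounds on running time rest on a standard complexity hypothesis.

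Several earlier lower bounds are related to ours. Gärtner et al. (2012) constructed exponentially long regularization paths, which limits path following but not other algorithms. Backurs et al. (2017) proved conditional quadratic lower bounds for a single kernel fit, whereas in our instances a single fit takes nearly linear time. Polynomials also play a special role in kernel summation (Alman et al., 2020) and in sketches of $\ell_q$ norms (Li et al., 2020). Our counting argument resembles the one of Munteanu et al. (2018) for summaries of the logistic loss. Our algorithms use sensitivity sampling (Dasgupta et al., 2009; Langberg and Schulman, 2010), which Jambulapati et al. (2024) developed for generalized linear models and their Bregman divergences. We are not aware of an earlier classification for cross validation.

Section 2 gives the classification. Section 3 treats quantile regression with an intercept and a ridge penalty, and Section 4 discusses the scope of the results. All proofs are in the Appendix.

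## 2 Leave-One-Out Shortcuts for General Losses

### 2.1 Setting

We call $\rho$ *admissible* if it is convex, tends to infinity in both directions, and has a graph defined by finitely many polynomial equations and inequalities with integer coefficients. This includes the check, Huber, expectile and power losses with rational parameters. The loss is fixed, $\psi$ denotes its right derivative, and constants may depend on it.

The entries of $X$, $y$ and $\Lambda$ are rationals with a common denominator. The numerators and the denominator have at most $L$ bits, where $L\ge\log_2n$. We assume that $\Lambda+\sum_{j\ne i}x_jx_j^\top$ is positive definite for every $i$ and that the minimizers are unique. We consider two tasks.

- The *exact task* asks for every $r_i^{[-i]}$ to within $2^{-L}$.
- The *approximate task* asks for every $\Delta_i$ to within $\epsilon|\Delta_i|+2^{-L}$, where $0<\epsilon<1$.

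A *shortcut of size $s$* compresses any data set into a summary of at most $s$ bits, such that a valid answer for case $i$ is a function of the summary and $(x_i,y_i)$. There is no restriction on computation. Formula (2) has this form, as does any approximation built from $\hat\beta$ and a fixed number of derivatives of $F$.

Lower bounds on time use the orthogonal vectors problem. Its input is two lists $\mathcal A,\mathcal B$ of $N$ vectors in $\{0,1\}^d$. For $a\in\mathcal A$, let $\operatorname{orth}(a)$ be the number of $b\in\mathcal B$ with $a^\top b=0$.

**Orthogonal vectors hypothesis (OVH).** For every $\eta>0$ there is a $c$ such that no randomized algorithm decides in time $O(N^{2-\eta})$, for $d\le c\log_2N$, whether some $\operatorname{orth}(a)$ is positive.

OVH follows from the randomized strong exponential time hypothesis (Impagliazzo et al., 2001; Williams, 2005). Randomized algorithms must succeed with probability at least $2/3$.

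We call a task *easy* if it has a shortcut of size $\operatorname{poly}(p,L)$ and a randomized algorithm with running time $n\operatorname{poly}(p,L)$. For the approximate task, these polynomials may also involve $1/\epsilon$. We call a task *hard* if, for every $\eta>0$,

- it has no shortcut of size $n^{1-\eta}\operatorname{poly}(p,L)$, and
- under OVH, it has no algorithm with running time $n^{2-\eta}\operatorname{poly}(p,L)$.

For a hard task, no method improves on the exponents of $n$ obtained by storing the data and refitting $n$ times.

### 2.2 The Classification

We say that $\rho$ is *doubling* if there is a constant $K$ such that

$$|\psi(r+h)-\psi(r)|\le K|\psi(r-h)-\psi(r)|\qquad\text{for all } r,h\in\mathbb R. \tag{3}$$

This is the quasisymmetry condition of Beurling and Ahlfors (1956), applied to $\psi$.

**Theorem 1.** *Let $\rho$ be admissible.*

*(i) If $\rho$ is a polynomial, the exact task is easy. Otherwise it is hard, and under OVH even the single number $RCV$ cannot be computed to within $2^{-L}$ in time $n^{2-\eta}\operatorname{poly}(p,L)$ for any $\eta>0$.*

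*(ii) If $\rho$ is doubling, the approximate task is easy. Otherwise it is hard, even if each $|\Delta_i|$ is required only up to a factor $n^C$ and an additive error $2^{-L}$, for any fixed $C$.*

Admissible polynomials are doubling, because $\int_0^1|f|$ and $\int_{-1}^0|f|$ are equivalent norms on polynomials of bounded degree. A loss with bounded $\psi$ is never doubling, because $\psi(3R)-\psi(R)\to0$ as $R\to\infty$ while $\psi(R)-\psi(-R)$ does not. We obtain three classes.

| Loss | Examples | Exact task | Approximate task |
|---|---|---|---|
| Polynomial | $r^2$, $r^4$ | easy | easy |
| Doubling, not polynomial | expectile with $\tau\ne1/2$; $\lvert r\rvert^q$ with $q>1$ not an even integer | hard | easy |
| Not doubling | check, Huber, $\sqrt{1+r^2}$ | hard | hard |

In particular, an admissible smoothing of the check loss that keeps its slope bounded stays in the last class.

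### 2.3 Outline of the Argument

The lower bounds come from data sets in which deleting one case reveals whether a vector has an orthogonal partner.

**Lemma 1.** *A task is hard if the following holds for all $c,\nu>0$ and all large $N$. In time $N^{1+\nu}$, any pair $(\mathcal A,\mathcal B)$ with $d\le c\log_2N$ can be converted into a string $\sigma$ of at most $N^\nu$ bits and a bounded number of data sets with $n\le N^{1+\nu}$ and $p,L\le N^\nu$. For every $a\in\mathcal A$, each data set contains a case determined by $a$ and $\sigma$. From $a$, $\sigma$ and valid answers for these cases, one can decide in time $N^\nu$ whether $\operatorname{orth}(a)>0$.*

Condition (3) enters through the Bregman divergence

$$D_r(h)=\rho(r+h)-\rho(r)-\psi(r)h.$$

For a doubling loss, it is nearly symmetric in $h$ and grows polynomially.

**Lemma 2.** *If $\rho$ is admissible and doubling, it is differentiable and strictly convex. There are constants $C,\gamma\ge1$ such that, for all real $r,t,h,h'$, all $s\ge1$ and all $0<\kappa\le1$,*

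$$D_r(h')\le Cs^{\gamma+1}D_r(h)\quad\text{if }|h'|\le s|h|, \tag{4}$$

$$D_r(h)\le C\kappa D_r(t)+C\kappa^{-\gamma}D_{r+t}(h). \tag{5}$$

For every other loss, a single case can act as a one-sided constraint.

**Lemma 3.** *If $\rho$ is admissible and not doubling, then for every integer $T\ge2$ one can find, in time $\operatorname{poly}(\log T)$, rationals $r$, $h$ and $E>0$ with*

$$D_r(h)<E/T,\qquad D_r(-h/T)>TE.$$

### 2.4 An Algorithm for Doubling Losses

For a differentiable loss, stationarity of $\hat\beta$ gives

$$G(\delta):=F(\hat\beta-\delta)-F(\hat\beta)=\sum_jD_{r_j}(x_j^\top\delta)+\tfrac12\delta^\top\Lambda\delta .$$

Let $G_i$ omit the $i$th term, and put $\phi_i(\delta)=\psi(r_i)x_i^\top\delta$. Then $\delta_i=\hat\beta-\hat\beta^{[-i]}$ minimizes $G_i-\phi_i$, and $\Delta_i=x_i^\top\delta_i$. Apart from a few cases, all LOO problems are therefore close to linear perturbations of the one function $G$. The algorithm compresses this function once. Its parameters are specified in Appendix A.4.

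**Algorithm 1.**

1. Fit the full data.
2. Compute numbers $s_j$ with a small sum such that $D_{r_j}(x_j^\top\delta)\le s_j\{G(\delta)+E_0\}$ on a ball containing every $\delta_i$, where $E_0$ is a very small constant.
3. Refit without each case whose $s_j$ exceeds a threshold $\xi$.
4. Sample cases with probabilities proportional to $s_j$ to form an unbiased estimate $\tilde G$ of $G$.
5. For each remaining $i$, minimize $\tilde G-\phi_i$ over the ball and report $x_i^\top\delta$ at the minimizer.

## 3 Quantile Regression with Ridge Penalty

We now consider the problem of Tu et al. (2019),

$$\min_{\beta_0,\beta}\ \sum_{j=1}^n\rho_\tau(y_j-\beta_0-x_j^\top\beta)+\frac\lambda2\|\beta\|^2, \tag{6}$$

and write $RCV(\lambda)$ for its score. For $n\ge p+2$, the data are in *general position* if any $p+2$ of the vectors $(1,x_j^\top,y_j)$ are linearly independent.

### 3.1 Lower Bounds for the Score and for Tuning

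Theorem 1(ii) concerns individual cases. For (6), even the score resists every multiplicative approximation.

**Theorem 2.** *Fix a rational $\tau\in(0,1)$.*

*(i) A shortcut that tells, for every case, whether its LOO residual is zero has size $\Omega(n/\log n)$ for infinitely many $n$, already when $p,L=O(\log n)$.*

*(ii) Assume OVH. For all $\eta,C>0$ there is a $c$ such that none of the following can be done in time $O(n^{2-\eta})$ when $p\le c\log n$ and $L\le c\log^2n$:*

- *(a) deciding whether $RCV(1)=0$, or whether any deletion changes the fit;*
- *(b) approximating $RCV(1)$ within a factor $n^C$ for data in general position;*
- *(c) deciding which of two given penalty values has the smaller score.*

The exponent 2 in the cost of the case-weight algorithm is thus optimal under OVH. Short paths do not help. Suppose an algorithm were always correct and ran in time $O(n^{2-\eta})$ whenever all case-weight paths are constant. Running it with a time limit would decide (a).

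### 3.2 Estimating the Score from Few Refits

A guarantee becomes possible when the error is also measured against the optimal value $F^*$ of (6), including the penalty. Let $\lambda\ge0$, and let $\theta$ be a dual solution:

$$\theta_j\in\partial\rho_\tau(r_j),\qquad \sum_j\theta_j=0,\qquad X^\top\theta=\lambda\hat\beta.$$

Take a vertex of this polytope, so that at most $p+1$ coordinates lie strictly between $\tau-1$ and $\tau$. Put $z_j=\theta_j(1,x_j^\top,y_j)^\top$, and let $s_j\ge0$ satisfy

$$|z_j^\top v|\le s_j\sum_k|z_k^\top v|\qquad\text{for all }v. \tag{7}$$

The $\ell_1$ Lewis weights of the $z_j$ satisfy (7) with $\sum_js_j\le p+2$. They can be approximated within a constant factor by $O(\log\log n)$ leverage computations (Cohen and Peng, 2015).

**Theorem 3.** *Let $0<\epsilon\le1$. Set $\pi_i=1$ if $\tau-1<\theta_i<\tau$, and $\pi_i=\min(1,4s_i/\epsilon^2)$ otherwise. Select the cases independently with probabilities $\pi_i$, and define*

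$$\widehat{RCV}=\frac1n\sum_{i\text{ selected}}\frac{\rho_\tau(r_i^{[-i]})}{\pi_i}.$$

*For every data set, every $\tau\in(0,1)$ and every fixed choice of LOO minimizers,*

$$\mathbb E\,\widehat{RCV}=RCV,\qquad \operatorname{Var}\widehat{RCV}\le\epsilon^2\,RCV\cdot\frac{F^*}n\le\epsilon^2\,RCV\left(RCV+\frac{\lambda\|\hat\beta\|^2}{2n}\right).$$

*With Lewis weights, the expected number of refits is at most $p+1+4(p+2)/\epsilon^2$.*

The relative standard error is at most $\epsilon$ when $\lambda=0$, and at most $\sqrt2\,\epsilon$ whenever the penalty does not exceed the training loss. The bound on the number of refits depends on neither $n$ nor $\tau$. By comparison, sampling bounds for the quantile regression objective itself deteriorate at extreme quantiles (Yang et al., 2014). Weighting the rows by the dual variables is what removes this dependence here.

## 4 Discussion

We have identified the two properties of a loss that govern LOO computation. Polynomial losses have exact shortcuts, doubling losses have approximate ones, and all other admissible losses have neither. The last class contains every admissible loss with bounded slope. Any guarantee for an approximate LOO formula with such a loss must therefore restrict the data or weaken the notion of error.

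The lower bounds concern worst-case data and let $p$ grow, either logarithmically or as an arbitrarily small power of $n$. Those of Theorem 1 use no intercept, while Theorem 2 includes one. They do not exclude faster methods for fixed $p$ or for data from a regular statistical model. The polynomial factors in Algorithm 1 are large, and we have not tested either sampling method numerically. We also do not know whether the factor $\epsilon^{-2}$ in Theorem 3 is necessary.

## References

Allen, D. M. (1974). The relationship between variable selection and data augmentation and a method for prediction. *Technometrics* 16, 125–127.

Alman, J., Chu, T., Schild, A. and Song, Z. (2020). Algorithms and hardness for linear algebra on geometric graphs. *FOCS*.

Backurs, A., Indyk, P. and Schmidt, L. (2017). On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. *NeurIPS*.

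Basu, S., Pollack, R. and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer.

Bellec, P. C. (2026). Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference II: general convex penalties. arXiv:2611.21877.

Beurling, A. and Ahlfors, L. (1956). The boundary correspondence under quasiconformal mappings. *Acta Mathematica* 96, 125–142.

Cauwenberghs, G. and Poggio, T. (2001). Incremental and decremental support vector machine learning. *NeurIPS* 13.

Cohen, M. B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. *STOC*.

Dasgupta, A., Drineas, P., Harb, B., Kumar, R. and Mahoney, M. W. (2009). Sampling algorithms and coresets for $\ell_p$ regression. *SIAM Journal on Computing* 38, 2060–2078.

Gärtner, B., Jaggi, M. and Maria, C. (2012). An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry* 3, 168–195.

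Gibbs, I., Cherian, J. J. and Candès, E. J. (2025). Correcting the coverage bias of quantile regression. arXiv:2511.00820.

Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 512–530.

Jambulapati, A., Lee, J. R., Liu, Y. P. and Sidford, A. (2024). Sparsifying generalized linear models. *STOC*.

Langberg, M. and Schulman, L. J. (2010). Universal $\varepsilon$-approximators for integrals. *SODA*.

Li, Y., Wang, R. and Woodruff, D. P. (2020). Tight bounds for the subspace sketch problem with applications. *SODA*.

Munteanu, A., Schwiegelshohn, C., Sohler, C. and Woodruff, D. P. (2018). On coresets for logistic regression. *NeurIPS*.

Nychka, D., Gray, G., Haaland, P., Martin, D. and O'Connell, M. (1995). A nonparametric regression approach to syringe grading for quality improvement. *Journal of the American Statistical Association* 90, 1171–1178.

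Rahnama Rad, K. and Maleki, A. (2020). A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. *Journal of the Royal Statistical Society B* 82, 965–996.

Tu, S., Zhu, Y., Lee, Y., Gu, Q. and Yu, H. (2019). Cross validation for penalized quantile regression with a case-weight adjusted solution path. arXiv:1902.07770.

Wang, S., Zhou, W., Lu, H., Maleki, A. and Mirrokni, V. (2018). Approximate leave-one-out for fast parameter tuning in high dimensions. arXiv:1807.02694.

Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348, 357–365.

Wilson, A., Kasy, M. and Mackey, L. (2020). Approximate cross-validation: guarantees for model assessment and selection. arXiv:2003.00617.

Yang, J., Meng, X. and Mahoney, M. W. (2014). Quantile regression for large-scale applications. *SIAM Journal on Scientific Computing* 36, S78–S110.

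Yuan, M. (2006). GACV for quantile smoothing splines. *Computational Statistics and Data Analysis* 50, 813–829.

## A Appendix

We use three standard facts from real algebraic geometry (Basu et al., 2006).

- **(S1)** An admissible loss is analytic outside a finite set and grows at most polynomially. At rational points, $\rho$ and $\psi$ can be evaluated to $\ell$ bits in polynomial time.
- **(S2)** As $y\to+\infty$, the Puiseux expansion gives $\psi(y)\sim Cy^\alpha$ and $\psi'(y)=O(y^{\alpha-1})$, with $C>0$ and $\alpha\ge0$.
- **(S3)** Let $U\subset\mathbb R\times\mathbb R^3$ be a fixed semialgebraic set defined over $\mathbb Q$. If its section at an integer $T\ge2$ is open and nonempty, cylindrical decomposition finds a rational point of that section in time $\operatorname{poly}(\log T)$.

In the reductions, $N$ is large and $3\le d=O(\log N)$. Constants $c,C$ may change from line to line.

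### A.1 Proof of Lemma 1

Suppose the task has an algorithm with time $n^{2-\eta}(pL)^C$. For any $c$, a sufficiently small $\nu$ gives an algorithm for orthogonal vectors with time $O(N^{2-\eta/2})$. Its error probability is controlled by repeating each call and taking medians. This contradicts OVH.

For shortcuts, let $d$ be even and let $\mathcal A$ consist of all $N=\binom d{d/2}$ vectors with $d/2$ ones, so that $d\le2\log_2N$. Given $I\subseteq\mathcal A$, let $\mathcal B$ contain $\mathbf 1-a$ for each $a\in I$, padded with copies of $\mathbf 1$. Then $\operatorname{orth}(a)>0$ exactly when $a\in I$.

The summaries and $\sigma$ therefore determine $I$, so for some $I$ their total length is $\Omega(N)$. A shortcut of size $n^{1-\eta}(pL)^C$ would give total length $o(N)$ for small $\nu$. ∎

### A.2 Proof of Lemma 2

If $\psi$ had a jump at $r$, letting $h\uparrow0$ would contradict (3). If $\psi$ were constant on an interval, (3) would make it constant everywhere. Hence $\psi$ is continuous and strictly increasing.

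Let $\mu=d\psi$. By (3), each half of an interval carries between $1/(K+1)$ and $K/(K+1)$ of its mass. An interval $I\subseteq J$ contains a dyadic subinterval of $J$ of length at least $|I|/4$, and it is covered by two of length at most $2|I|$. Thus, for some $\gamma\ge1$,

$$c\left(\frac{|I|}{|J|}\right)^{\gamma}\le\frac{\mu(I)}{\mu(J)}\le C\left(\frac{|I|}{|J|}\right)^{1/\gamma}. \tag{8}$$

For any convex loss,

$$\tfrac12|h|\,|\psi(r+h/2)-\psi(r)|\le D_r(h)\le|h|\,|\psi(r+h)-\psi(r)|. \tag{9}$$

Combining these gives

$$D_r(h)\asymp|h|\,\mu[r-|h|,r+|h|]. \tag{10}$$

Now (4) follows from (8) and (10).

For (5), first suppose $|h|<\kappa|t|$. Convexity and (4) give $D_r(h)\le\kappa D_r(h/\kappa)\le C\kappa D_r(t)$. Otherwise, apply (8) with $I$ centered at $r+t$ with radius $|h|$, and $J$ centered at $r$ with radius $|t|+|h|$. Since $|I|/|J|\ge\kappa/2$, we obtain $D_{r+t}(h)\ge c\kappa^\gamma D_r(h)$. ∎

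### A.3 Proof of Lemma 3

Restrict $r$ to the complement of the finite set in (S1). The two required inequalities then define an open semialgebraic set of triples $(r,h,E)$. By (S3), it suffices to show that this set is nonempty.

If it were empty for some $T$, then $D_r(-h/T)\le T^2D_r(h)$ for all such $r$ and all $h$. By (9),

$$\left|\psi\big(r-h/(2T)\big)-\psi(r)\right|\le2T^3|\psi(r+h)-\psi(r)|.$$

This excludes a jump of $\psi$ at any point $r_0$: let $r\downarrow r_0$ and then $h\downarrow0$. By continuity, the inequality holds for every $r$.

Consequently, extending an interval at one end by $1/(2T)$ of its length multiplies its $d\psi$-mass by at most $1+2T^3$. After $2T$ such extensions its length has at least doubled. So (3) holds with $K=(1+2T^3)^{2T}$, a contradiction. ∎

### A.4 Proof of Theorem 1: Upper Bounds

We use two consequences of the ellipsoid method (Grötschel et al., 1988, Chapter 4). First, a convex function can be minimized over a ball of radius $R$ to accuracy $2^{-\ell}$ with $\operatorname{poly}(p,\log R,\ell)$ approximate evaluations and operations. Second, suppose a convex body $\mathcal K$ has a weak membership oracle and lies between known concentric balls of radii $2^{-\ell}$ and $2^\ell$. At cost $\operatorname{poly}(p,\ell)$ one can find an ellipsoid inside $\mathcal K$ whose dilation about its center by $\sqrt p\,(p+1)$ contains $\mathcal K$.

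**Conditioning.** Let $\rho$ be doubling. The matrix $\Lambda+\sum_{j\ne i}x_jx_j^\top$ is positive definite with $O(L)$-bit entries, so its smallest eigenvalue is at least $2^{-O(pL)}$. The loss grows at least linearly and at most polynomially. Hence all fits have norm at most $R/2$ for some $R=2^{O(pL)}$. By (8) and (10),

$$F_i(\hat\beta^{[-i]}+h)-F_i(\hat\beta^{[-i]})\ge2^{-O(pL)}\min(\|h\|,1)^{\gamma+1}, \tag{11}$$

and the same holds for $F$. Any one fit can therefore be computed to $\ell$ bits in time $n\operatorname{poly}(p,L,\ell)$.

By (8), $\psi$ is Hölder continuous on the relevant range, with a constant of at most exponential size. All quantities below can thus be evaluated to polynomially many bits. Every step tolerates errors of this size, so we describe the steps in exact arithmetic. We write poly for a polynomial in $p$, $L$ and $1/\epsilon$.

**Polynomial losses.** Here $F$ is a polynomial of fixed degree in $\beta$. Its $p^{O(1)}$ coefficients are determined by moments of the data, which together with $\Lambda$ form the summary. Subtracting the $i$th loss gives $F_i$, which can be minimized in time $\operatorname{poly}(p,L)$.

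**Sensitivities.** Now let $\rho$ be any doubling loss. We have $F_i(\hat\beta)-\min F_i\le|\psi(r_i)|\,\|x_i\|R$. By (11), there is a polynomially bounded $\ell$ such that $|\psi(r_i)|\le2^{-\ell}$ implies $|\Delta_i|\le2^{-L}$. We report zero for such cases and set $E_0=2^{-\ell-L}$.

Consider the levels $E=E_0,2E_0,4E_0,\dots$, ending with the first that bounds $G$ on the ball $\|\delta\|\le R$. There are polynomially many. Each set $\mathcal K_E=\{G\le E\}$ lies between balls about zero of radii $2^{\pm\mathrm{poly}}$.

Compute an inner ellipsoid of $\mathcal K_E$ as above. Let $v_0$ be its center and $v_1,\dots,v_p$ endpoints of its semiaxes. Since $0\in\mathcal K_E$, every $\delta\in\mathcal K_E$ equals $\sum_kc_k(v_k-v_0)$ with $\|c\|_2\le2\sqrt p\,(p+1)$. Hence $|x_j^\top\delta|\le8p^2\max_k|x_j^\top v_k|$. By (4), on $\mathcal K_E$,

$$D_{r_j}(x_j^\top\delta)\le u_j(E):=C(8p^2)^{\gamma+1}\sum_{k=0}^pD_{r_j}(x_j^\top v_k),\qquad\sum_ju_j(E)\le\operatorname{poly}(p)\,E.$$

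Put $s_j=1/n+\sum_E2u_j(E)/E$ and $S=\sum_js_j$, so that $S$ is polynomially bounded. Using the smallest level with $G(\delta)\le E$ gives

$$D_{r_j}(x_j^\top\delta)\le s_j\{G(\delta)+E_0\}\qquad\text{for }\|\delta\|\le R. \tag{12}$$

**Sampling.** Let $\xi\le1/4$ be an inverse polynomial, chosen below. Draw $j_1,\dots,j_M$ independently with probabilities $s_j/S$, and set

$$\tilde G(\delta)=\frac SM\sum_{m=1}^M\frac{D_{r_{j_m}}(x_{j_m}^\top\delta)}{s_{j_m}}+\tfrac12\delta^\top\Lambda\delta.$$

At a fixed $\delta$, Hoeffding's inequality and (12) bound the probability of $|\tilde G-G|>\frac\xi2(G+E_0)$ by $2\exp\{-M\xi^2/(2S^2)\}$. Both functions have Lipschitz constant $2^{\mathrm{poly}}$ on the ball, independently of $M$. A union bound over a net of size $2^{\mathrm{poly}}$ shows that, for some polynomial $M$,

$$|\tilde G-G|\le\xi(G+E_0)$$

holds on the whole ball with probability at least $2/3$. Assume this event.

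At most $S/\xi$ cases have $s_i>\xi$, and we refit these. For any other case, (12) gives

$$|\tilde G-G_i|\le3\xi(G_i+E_0). \tag{13}$$

**Accuracy.** Let $\tilde\delta$ minimize $\tilde G-\phi_i$ over the ball to within $\xi E_0$, and put $h=\tilde\delta-\delta_i$. Since $\delta_i$ is stationary for $G_i-\phi_i$,

$$B:=(G_i-\phi_i)(\tilde\delta)-(G_i-\phi_i)(\delta_i)=\sum_{j\ne i}D_{r_j+x_j^\top\delta_i}(x_j^\top h)+\tfrac12h^\top\Lambda h.$$

Convexity and (4) give $G_i(\tilde\delta)\le C\{G_i(\delta_i)+G_i(h)\}$. With (13), this yields

$$B\le C\xi\{G_i(\delta_i)+G_i(h)+E_0\}.$$

Summing (5) over the cases gives $G_i(h)\le C\kappa G_i(\delta_i)+C\kappa^{-\gamma}B$.

Let $e_i=\phi_i(\delta_i)$. Comparison with $\delta=0$ shows that $e_i\ge G_i(\delta_i)\ge0$, so $e_i=|\psi(r_i)\Delta_i|$. Taking $\xi=\kappa^{\gamma+1}$ with $\kappa$ small, we obtain

$$G_i(h)\le C\kappa(e_i+E_0).$$

For $s\ge1$, optimality of $\delta_i$ implies $\phi_i(\pm sh)-G_i(\pm sh)\le e_i$. By (4),

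$$s|\phi_i(h)|\le e_i+Cs^{\gamma+1}\kappa(e_i+E_0).$$

Take $s=2/\epsilon$, and let $\kappa$ be a small multiple of $s^{-\gamma-1}$. Dividing by $s|\psi(r_i)|$ gives $|x_i^\top\tilde\delta-\Delta_i|\le\epsilon|\Delta_i|+2^{-L-1}$.

The preparation and the refits take time $n\cdot\mathrm{poly}$, and each remaining case takes polynomial time. The summary consists of $\Lambda$, the rounded $\hat\beta$, a successful weighted sample, and the refitted cases with their answers. ∎

### A.5 Proof of Theorem 1(i): Lower Bound

By (S1), a loss that is not a polynomial falls under one of two cases.

**Case I: $\rho$ is analytic and not polynomial on some open interval.**

Given $c$ and $\nu\le1/2$, fix an integer $k>\max(2,2c/\nu)$. Choose a rational $t$ in the interval with $\psi(t)\ne0$ and $\rho^{(k)}(t)\ne0$. Pad $d$ to a multiple of $k$, and divide the coordinates into $k$ equal blocks. Let $\chi_l(a,b)$ indicate that $a$ and $b$ are orthogonal on block $l$.

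Put $R=k2^{d/k}$. For each $I\subseteq\{1,\dots,k\}$, we encode the vectors in $\{0,1\}^{3R}$. The first $R$ coordinates are indexed by a block and a binary pattern on it. The vector $\bar a$ marks its own pattern in each block of $I$. The vector $\bar b$ marks, in every block, all patterns orthogonal to its own. Each list uses $R$ further coordinates of its own to bring every squared norm up to $R$. Then

$$\bar a^\top\bar b=\sum_{l\in I}\chi_l(a,b).$$

The data consist of $m_1$ copies of each $(\bar a,t)$ and $m_2$ copies of each $(\bar b,t)$, where $1\le m_1,m_2\le k+2$. We take $\Lambda$ to be $z^{-1}$ times the identity. A fit with multiplicities $w_j$ solves

$$\beta=z\sum_jw_jx_j\psi(t-x_j^\top\beta). \tag{14}$$

For complex $|z|\le N^{-2}$, the right side is a contraction of a complex ball about zero whose radius is a small multiple of $R^{-1/2}$. Its fixed point is holomorphic in $z$, and for $z>0$ it is the minimizer. Each LOO loss is therefore holomorphic and bounded on this disc.

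By induction in (14), the coefficient of $z^k$ in each LOO loss is a polynomial of degree at most $k$ in $(m_1,m_2)$. We compute its $m_1^0m_2^1$ coefficient when a copy of $\bar a$ is deleted.

At $m_1=m_2=0$, the only nonzero multiplicity is $-1$, at $\bar a$. There $\beta=-u\bar a$, where $u=z\psi(t+Ru)=z\psi(t)+O(z^2)$. Differentiate (14) with respect to the multiplicity of $\bar b$, and put $s=\bar a^\top\bar b$. The resulting derivative of the LOO loss is

$$-\frac{z\,s\,\psi(t+us)\,\psi(t+Ru)}{1-zR\,\psi'(t+Ru)}.$$

Its coefficient of $z^k$ is a polynomial $\Pi(s)$ of degree $k$, the same for all $a$, $b$ and $I$. The leading coefficient is

$$\alpha=-\frac{\psi(t)^k\rho^{(k)}(t)}{(k-1)!}\ne0.$$

Thus the coefficient of $z^km_1^0m_2$ in the LOO loss of $\bar a$ is $\sum_b\Pi(\bar a^\top\bar b)$. By symmetry, the coefficient of $z^km_1m_2$ in $n\,RCV$ is $2\sum_{a,b}\Pi(\bar a^\top\bar b)$. Inclusion–exclusion gives

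$$\sum_I(-1)^{k-|I|}\,\Pi\Big(\sum_{l\in I}\chi_l\Big)=k!\,\alpha\prod_{l=1}^k\chi_l.$$

The alternating sums over $I$ of the two coefficients are therefore $k!\,\alpha\operatorname{orth}(a)$ and $2k!\,\alpha\sum_a\operatorname{orth}(a)$.

It remains to extract these coefficients numerically. Take the $k$th divided difference at $z=\zeta,2\zeta,\dots,(k+1)\zeta$, with $\zeta=N^{-2k-4}$. By Cauchy's estimate, it differs from the coefficient of $z^k$ by $O(N^{2k+3}\zeta)=o(1)$. Errors in the answers contribute $O(N2^{-L}\zeta^{-k})$, which is $o(1)$ for a suitable $L=O(\log N)$. Interpolation in $(m_1,m_2)$ multiplies the errors by a constant.

We have used boundedly many data sets, with $n=O(N)$ and $p=O(N^{\nu/2})$. Lemma 1 applies. The second alternating sum gives the time bound for the score.

**Case II: $\rho$ is piecewise polynomial.**

Let $r_0$ be the largest point at which the polynomial changes, and let $\rho=P$ to its right. Fix a rational $t>r_0$ with $\psi(t)>0$. Put $\bar a=(a,\mathbf 1-a)$ and $\bar b=(\mathbf 1-b,\mathbf 1)$, so that

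$$\bar a^\top\bar b=d-a^\top b,\qquad\|\bar a\|^2=d,\qquad\|\bar b\|^2\le2d.$$

Let $z=N^{-3}$, and take $\Lambda$ to be $z^{-1}$ times the identity. The data consist of the $a$-cases $(\pm\bar a,t)$ and the $b$-cases $(\pm z\bar b,y^*)$. Here $y^*$ is a rational within $z^3$ of $r_0+z^2\psi(t)(d-\tfrac12)$.

Define

$$\Phi_i(\beta)=z\sum_{j\ne i}x_j\psi(y_j-x_j^\top\beta),$$

and let $\tilde\Phi_i$ be the same map with $P'$ in place of $\psi$. Consider the ball of radius $z/N$ centered at $-z\psi(t)x_i$ if $i$ is an $a$-case, and at zero otherwise.

On this ball, the residuals of the $a$-cases stay near $t$. If $i$ is a $b$-case, all residuals exceed $r_0$. If $i$ is an $a$-case, the residual of a $b$-case $j$ is

$$r_0+z^2\psi(t)\left\{d-\tfrac12+x_i^\top x_j/z+o(1)\right\}.$$

It lies below $r_0$ exactly when $x_i^\top x_j=-zd$. This means that $a^\top b=0$ and the two signs are opposite. Call this set of cases $J_i$, and put $J_i=\emptyset$ when $i$ is a $b$-case.

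Every residual thus remains in one polynomial piece throughout the ball. Both maps have Lipschitz constant $O(zNd)=o(1/N)$ there. Since the covariates of the $a$-cases sum to zero, both take values within $O(z^2Nd^{3/2})=o(z/N)$ of the center. Their fixed points are $\hat\beta^{[-i]}$ and a vector $\tilde\beta_i$. Subtracting the two fixed-point equations gives

$$\hat\beta^{[-i]}-\tilde\beta_i=e+o(\|e\|),\qquad e=z\sum_{j\in J_i}x_j\,(\psi-P')\big(y_j-x_j^\top\hat\beta^{[-i]}\big).$$

Immediately to the left of $r_0$, the function $\psi-P'$ is a nonzero polynomial. Its values in this sum therefore have one fixed sign and magnitude at least $N^{-C}$. Since $x_i^\top x_j=-zd$ on $J_i$, we also have $\|x_i\|\,\|e\|\le\sqrt2\,|x_i^\top e|$.

It follows that $x_i^\top(\hat\beta^{[-i]}-\tilde\beta_i)$ is zero if $J_i$ is empty. Otherwise it has a sign independent of $i$ and magnitude at least $N^{-C'}$.

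The map $\tilde\Phi_i$ is determined by case $i$ and by $d^{O(1)}$ moments of the data, which we place in $\sigma$. Iterating it gives $\tilde\beta_i$ to $O(\log N)$ bits in polylogarithmic time. Lemma 1 applies.

Finally, $P'\ge\psi(t)/2$ near $t$. Hence $n\,RCV-\sum_iP(y_i-x_i^\top\tilde\beta_i)$ is zero if there is no orthogonal pair, and has magnitude at least $N^{-C''}$ otherwise. This gives the time bound for the score. ∎

### A.6 Proof of Theorem 1(ii): Lower Bound

Write $\delta=-\beta=(u,t)\in\mathbb R^d\times\mathbb R$. Let $\mathcal W$ list the coefficient vectors of the linear forms

$$u_k,\qquad t-u_k\quad(1\le k\le d),\qquad b^\top u-t\quad(b\in\mathcal B).$$

For $a\in\mathcal A$, define

$$q_a^\top\delta=t-\sum_{k:\,a_k=0}u_k-\sum_{k:\,a_k=1}(t-u_k).$$

All these vectors have norm at most $d$. They have two further properties.

- If $\operatorname{orth}(a)=0$, all forms in $\mathcal W$ are nonnegative at $(a,1)$, and $q_a^\top(a,1)=1$.
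- If $a^\top b=0$, then $-q_a$ is a sum of at most $d+1$ members of $\mathcal W$, because

$$-q_a^\top\delta=(b^\top u-t)+\sum_{k:\,a_k=b_k=0}u_k+\sum_{k:\,a_k=1}(t-u_k).$$

**The data.** Let $T$ be a large fixed power of $N$, and take $r,h,E$ from Lemma 3. Let $\Lambda$ be $E$ times the identity, and put $R=3d^2$. For each $w\in\mathcal W$, include the case $(hw/R,\,r)$.

Cases with a large response supply linear terms. By (S2), for large $Y$ and $|s|\le Y/2$,

$$\rho(Y+s)=\rho(Y)+\psi(Y)s+O\{\psi(Y)s^2/Y\}.$$

Since $\psi(Y)$ is bounded away from zero, the case $(v/\psi(Y),Y)$ contributes a constant plus $v^\top\delta+O(d^2\|v\|^2/Y)$ on the ball $\|\delta\|\le3d$. Include such a case with $v=Eq_a$ for every $a$. Include one more with

$$v=-E\sum_aq_a-\frac{\psi(r)h}R\sum_{w\in\mathcal W}w,$$

which cancels all linear terms.

Choose $Y$ large enough, and round the covariates finely enough, that the absolute errors sum to at most $E/T$ on the ball. This needs only $\operatorname{poly}(\log N)$ bits. The case for $a$ can be taken to be $(\kappa q_a,Y)$, where $\kappa>0$ and $Y$ depend only on $N$ and $d$.

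Subtract the value at zero from each objective and divide by $E$. On the ball, and up to an error of $1/T$, the full objective becomes

$$\tfrac12\|\delta\|^2+W(\delta),\qquad W(\delta)=E^{-1}\sum_{w\in\mathcal W}D_r(h\,w^\top\delta/R)\ge0.$$

Deleting the case for $a$ subtracts $q_a^\top\delta$. These objectives are positive on the sphere $\|\delta\|=3d$, so by convexity their minimizers $\hat\delta$ and $\delta_a$ lie inside it. Moreover, $\|\hat\delta\|^2\le2/T$.

**The gap.** Suppose $\operatorname{orth}(a)=0$. At $\delta=(a,1)/(d+1)$, each term of $W$ is at most $1/T$. Comparison with this point gives

$$q_a^\top\delta_a\ge\frac1{2(d+1)}-O(N/T).$$

Suppose instead that $\operatorname{orth}(a)>0$. Comparison with zero gives $q_a^\top\delta_a\ge-1/T$ and $W(\delta_a)\le3d^2+1<T$. By Lemma 3, $w^\top\delta_a>-R/T$ for every $w\in\mathcal W$. Hence $q_a^\top\delta_a\le(d+1)R/T$.

The deletion effect is $\Delta_a=\kappa q_a^\top(\delta_a-\hat\delta)$. It is at least $\kappa/(3d)$ in the first situation and has magnitude $O(\kappa d^3/\sqrt T)$ in the second. Choose the power $T$ large enough, and increase $L$ so that $2^{-L}\le\kappa/T$. An approximation within a factor $n^C$ then distinguishes the two situations. Since $n=O(N)$ and $p=d+1$, Lemma 1 applies. ∎

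### A.7 Proof of Theorem 2

**An identity.** Let

$$P(m)=\tfrac12(m-1)(m-2)+\tfrac12(d-m)(d-m+1).$$

For integers $0\le m\le d$, we have $P(m)\ge1$ and

$$\sum_{l=2}^d|m-l|=P(m)-2\cdot\mathbb I(m=0).$$

Put $Q(a)=\sum_{b\in\mathcal B}P(a^\top b)$. Since $P$ is quadratic, $Q(a)$ can be computed in $O(d^2)$ operations from $\sum_bb$ and $\sum_bbb^\top$.

For $\delta=(u,t)\in\mathbb R^{d+1}$ and $M=Nd$, define

$$g(u,t)=\sum_{b\in\mathcal B}\sum_{l=2}^d|b^\top u-lt|,\qquad H(\delta)=g(u,t)+M\sum_{k=1}^d\big(|u_k|+|u_k-t|\big),$$

$$q_a^\top\delta=M\sum_{k=1}^d(2a_k-1)(u_k-a_kt)+\{Md+Q(a)-1\}t.$$

Then $g(a,1)=Q(a)-2\operatorname{orth}(a)$. Checking $a_k=0$ and $a_k=1$ separately shows that

$$|u_k|+|u_k-t|-t-(2a_k-1)(u_k-a_kt)\ge|u_k-a_kt|.$$

Also $g(u,t)\ge g(ta,t)-M\|u-ta\|_1$. Together these give

$$H(\delta)-q_a^\top\delta\ge|t|\,g(a,1)-\{Q(a)-1\}t. \tag{15}$$

At $v=(a,1)$, direct evaluation gives, for every $a'\in\mathcal A$,

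$$H(v)-q_a^\top v=1-2\operatorname{orth}(a),\qquad q_{a'}^\top v=M(d-\|a-a'\|_1)+Q(a')-1\ge0. \tag{16}$$

**The data.** Write $H(\delta)=\sum_w|w^\top\delta|$, a sum of $O(Nd)$ terms. For each $w$, include two cases with covariates $\pm w$. For each $a$, include one case with covariate $q_a/\tau$. Put $\beta^\circ=\sum_aq_a$, and give every case the response $y_j=x_j^\top\beta^\circ$.

If this produces $n_1$ cases, add $n_0$ copies of $(0,0)$, where $n_0$ is the least integer with $(n_0-1)\min(\tau,1-\tau)\ge n_1+1$. The check loss is 1-Lipschitz. So, even after one deletion, replacing $\beta_0$ by zero lowers the objective by at least $|\beta_0|$. All fitted intercepts are therefore zero. We have $n=\Theta(Nd)$, $p=d+1$ and $L=O(\log N)$.

Take $\lambda=1$, put $\delta=\beta^\circ-\beta$, and write $s_-=\max(-s,0)$. The linear part of the penalty cancels the linear parts of the losses of the $a$-cases. Up to a constant, the objective is

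$$H(\delta)+\tau^{-1}\sum_a(q_a^\top\delta)_-+\tfrac12\|\delta\|^2.$$

Its unique minimizer is $\delta=0$, at which all residuals vanish. This remains true after deleting a case $\pm w$ or $(0,0)$, because the remaining terms are nonnegative. Deleting the case for $a$ gives

$$H(\delta)-q_a^\top\delta+\tau^{-1}\sum_{a'\ne a}(q_{a'}^\top\delta)_-+\tfrac12\|\delta\|^2. \tag{17}$$

If $\operatorname{orth}(a)=0$, then (15) shows that the minimizer is still zero.

If $\operatorname{orth}(a)>0$, then (16) shows that (17) is at most $-1/(2p)$ at $\delta=(a,1)/p$. Every term other than $-q_a^\top\delta$ is nonnegative, so the minimizer satisfies $q_a^\top\delta\ge1/(2p)$. The LOO loss of this case is therefore at least $1/(2p)$.

Thus $RCV(1)=0$ and no deletion changes the fit if there is no orthogonal pair. Otherwise $RCV(1)\ge1/(2np)$ and some deletion changes the fit. This proves (ii)(a).

For (i), use the lists of Appendix A.1. The case for $a$ is determined by $a$ and the $O(d^2\log N)$ bits describing $\sum_bb$, $\sum_bbb^\top$ and $\beta^\circ$. These bits and the summary determine $I$. The summary therefore needs $\Omega(N)=\Omega(n/\log n)$ bits.

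**General position.** Each of the $n+1$ objectives exceeds its minimum by at least $|\beta_0|+\frac12\|\beta-\beta^*\|^2$, where $(0,\beta^*)$ is its minimizer. Perturb every covariate and response by at most $n^{-C'}$. On the unit ball about the minimizer, the objective changes by at most $n^{O(1)-C'}$. By convexity, all minimizers, and hence the score, change by at most $n^{O(1)-C'/2}$. For large $C'$, the two possible ranges of the score are separated by a factor exceeding $n^{2C}$.

Draw the perturbations independently from a grid of $n^{p+4}$ values, which needs $L=O(\log^2n)$ bits. General position requires at most $n^{p+2}$ nonzero polynomials of degree at most $p+2$ not to vanish. By the Schwartz–Zippel bound, it holds with probability at least $1-1/n$. This proves (ii)(b).

**Tuning.** Return to the unperturbed data, and put $\lambda'=1/(2+\|\beta^\circ\|_1)$. After any deletion, the total loss still dominates the sum of all but one of the $2d$ terms $M|u_k|$ and $M|u_k-t|$. It is therefore at least $\|\delta\|_\infty$. Since $\lambda'\|\beta^\circ\|_1<1$, every LOO fit at $\lambda'$ has $\delta=0$.

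Add one new coordinate and two cases $(\pm\zeta e_{d+2},1)$, with $\zeta=\lambda'/d$. Increase $n_0$ accordingly. The new coordinate separates from the others. For $\lambda\in\{\lambda',1\}$, the two cases have total LOO loss $2\tau(1+\tau\zeta^2/\lambda)$. This is larger at $\lambda'$ than at $1$, by less than $1/d^2<1/\{2(d+1)\}$.

Hence the score strictly prefers $1$ when there is no orthogonal pair, and strictly prefers $\lambda'$ otherwise. This proves (ii)(c). ∎

### A.8 Proof of Theorem 3

Fix $i$, and let $(\beta_0',\beta')$ be a LOO minimizer with residuals $r_j'$. Put $\ell_i=\rho_\tau(r_i')$. The subgradient inequality and the dual equations give

$$0\ge F_i(\beta_0',\beta')-F_i(\hat\beta_0,\hat\beta)\ge-\theta_i(r_i'-r_i).$$

Consequently,

$$\ell_i\ge\theta_ir_i'\ge\theta_ir_i=\rho_\tau(r_i)\ge0. \tag{18}$$

Summing over $i$ gives $F^*\le n\,RCV+\lambda\|\hat\beta\|^2/2$.

Now suppose $\pi_i<1$. Then $s_i<1/4$ and $\theta_i\in\{\tau-1,\tau\}$. By (18), $r_i'$ is zero or has the sign of $\theta_i$, so $\ell_i=\theta_ir_i'$. Optimality of the LOO fit implies

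$$\sum_{j\ne i}\rho_\tau(r_j')+\frac\lambda2\|\beta'\|^2\le F^*. \tag{19}$$

By the dual equations and (19),

$$\sum_j\theta_jr_j'=\sum_j\rho_\tau(r_j)+\lambda\hat\beta^\top(\hat\beta-\beta')\ge F^*-\frac\lambda2\|\beta'\|^2\ge0.$$

The negative terms of this sum are thus outweighed by the positive ones. Since $\theta_jr_j'\le\rho_\tau(r_j')$, (19) gives

$$\sum_j|\theta_jr_j'|\le2(\ell_i+F^*).$$

Apply (7) with $v=(-\beta_0',-\beta'^\top,1)^\top$. We obtain $\ell_i\le2s_i(\ell_i+F^*)$, and hence

$$\ell_i\le4s_iF^*=\epsilon^2\pi_iF^*.$$

Every $\pi_i$ is positive, since $s_i>0$ whenever $\theta_i\ne0$. The estimator is therefore unbiased, and

$$\operatorname{Var}\widehat{RCV}\le\frac1{n^2}\sum_{i:\,\pi_i<1}\frac{\ell_i^2}{\pi_i}\le\epsilon^2\,RCV\cdot\frac{F^*}n.$$

Finally, the expected number of refits is $\sum_i\pi_i\le p+1+4\epsilon^{-2}\sum_is_i$. ∎
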